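# Paired evaluations save a dimension in online ranking combination

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the online combination of $d+1$ ranking models when only $M$ weight vectors can be evaluated in each of $T$ rounds. Under a Lipschitz-like condition, Frigó and Kocsis (2022) proved a regret bound of $\tilde O(T^{(d+1)/(d+2)}M^{-1/(d+2)})$, with a matching lower bound for arbitrary reward functions. We show that this rate is not optimal for ranking measures such as NDCG@K and MRR@K. First, we give an algorithm that evaluates weight vectors in pairs. For every $M\ge2$, under the same condition and for any number of items, its regret is $\tilde O(T^{d/(d+1)}M^{-1/(d+1)}+\sqrt T)$. Second, we prove a lower bound on actual ranking instances that matches this rate up to logarithmic factors. We also show that the improvement is impossible with one evaluation per round.

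**Keywords** Ranking combination · Online learning · Limited advice · Minimax regret

## 1 Introduction

Recommender systems commonly rank items by a weighted sum of the scores of several models. As users and models change, the weights have to be learned online. Testing a weight vector requires ranking the items again, so only a few vectors can be tested after each interaction.

Frigó and Kocsis (2022) formalized this task as a non-convex bandit problem with $M$ evaluations per round. Their main theorem bounds the regret of limited advice on grids (LAG) by $\tilde O(T(TM)^{-1/(d+2)})$. Their matching lower bound assigns independent rewards to many small cubes of the weight space.

A ranking measure with a fixed cutoff cannot generate such rewards. When the weights move along a line, each competing item passes the relevant item at most once. We show that this bounds the variation of the reward along the line, however many items there are. The reward is still discontinuous and noisy, but nearby weight vectors share most of their noise.

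Our algorithm, paired advice on grids (PAG), cancels the shared noise by taking differences at several scales. Its regret is
$$\tilde O\big(T(TM)^{-1/(d+1)}+\sqrt T\big),$$
which is the rate that LAG guarantees with one base ranker fewer. For constant $M\ge2$, the bound drops from $T^{2/3}$ to $T^{1/2}$ for two base rankers, and from $T^{3/4}$ to $T^{2/3}$ for three. The number of evaluations sufficient for $\tilde O(\sqrt T)$ regret drops from $T^{d/2}$ to $T^{(d-1)/2}$. The new exponents are optimal.

Section 2 reviews earlier work, and Sect. 3 defines the problem. PAG is described in Sect. 4, and its guarantees and the lower bounds are stated in Sect. 5. Section 6 lists the remaining gaps. All proofs are in the appendices.

## 2 Related research

The closest work is that of Frigó and Kocsis (2022), from which we take the problem and the Lipschitz-like condition. LAG runs the forecaster of Seldin et al. (2014) on a grid $Q$, where it has regret $O(\sqrt{T|Q|\ln|Q|/M})$; see also Kale (2014). This is nearly optimal for unrelated arms, so a better general-purpose forecaster could only change logarithmic factors. We know of no earlier improvement of the exponent of LAG.

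For adversarial Lipschitz rewards, full information allows $\tilde O(\sqrt T)$ regret (Maillard and Munos 2010). With one evaluation, the discretization method of Kleinberg (2005) gives $\tilde O(T^{(d+1)/(d+2)})$. Adaptive discretization helps on favorable instances but has the same worst-case exponent (Podimata and Slivkins 2021; Liu et al. 2026). Piecewise constant and piecewise Lipschitz rewards were studied by Cohen-Addad and Kanade (2017) and Balcan et al. (2018). They require the discontinuities to be randomly placed or dispersed, which we do not.

Several ingredients of PAG come from elsewhere. Differences of two evaluations are standard for convex bandits (Agarwal et al. 2010; Shamir 2017), and Thune and Seldin (2018) used them with finitely many arms. Decomposing a reward along a hierarchy is the chaining idea, used with partial feedback by Cesa-Bianchi et al. (2017) and Martin et al. (2022). Adding a logarithmic barrier to the entropy, in order to handle sparse rewards of both signs, is due to Bubeck et al. (2018). Our lower bounds use the change-of-measure argument of Auer et al. (2002). Our contributions are the variation bound for ranking measures, an estimator that exploits it for every $M\ge2$, and the resulting minimax rates.

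## 3 Problem setup

There are $N=d+1$ base rankers, and the parameter space is $\Phi=[0,1]^d$. An item with base scores $x_1,\dots,x_N$ receives the combined score
$$\sum_{i=1}^d\theta_ix_i+\Big(1-\sum_{i=1}^d\theta_i\Big)x_N .$$
Thus the scores are arbitrary affine functions of $\theta$. Our upper bounds only need them to be affine in $\theta_1$. They therefore also cover the weights $(\theta_1,(1-\theta_1)\theta_2,\dots,\prod_i(1-\theta_i))$, which range over exactly the convex combinations.

In round $t$, finitely many items are sorted by score, with ties broken by a fixed order. If the relevant item has rank $\rho_t(\theta)$, the reward is
$$r_t(\theta)=g(\rho_t(\theta))\,\mathbb I\{\rho_t(\theta)\le K\},\tag{1}$$
where $g:\{1,2,\dots\}\to[0,1]$ is non-increasing and $g(1)=1$. NDCG@K has $g(\rho)=1/\log_2(\rho+1)$, and MRR@K has $g(\rho)=1/\rho$.

An *environment* is a possibly random sequence of functions $r_t:\Phi\to[0,1]$, drawn before the game. It is a *ranking environment* if every $r_t$ has the form (1). A round has three steps.

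1. The algorithm plays a vector $\theta_t$.
2. It collects and observes $r_t(\theta_t)$.
3. It observes $r_t$ at up to $M-1$ further vectors of its choice.

PAG chooses all the vectors of a round at once. The lower bounds hold even if each vector may depend on the values already observed in that round.

With $R_T=\sum_t r_t$, the regret is $\mathfrak R_T=\sup_\theta R_T(\theta)-\sum_t r_t(\theta_t)$. We assume $T\ge2$ and write
$$n=TM,\qquad \ell=\ln n .$$
For real $\kappa>0$, the $\kappa$-grid is $\mathcal G_\kappa=\{i/\kappa: i=0,\dots,\lfloor\kappa\rfloor\}^d$.

**Property 1** (Lipschitz-like; Frigó and Kocsis 2022) *For all $\kappa>0$,*
$$\mathrm E\Big[\sup_{\theta\in\Phi}R_T(\theta)-\max_{q\in\mathcal G_\kappa}R_T(q)\Big]\le \frac{LT}{\kappa}.$$

Our $L$ is their $\lambda\sqrt d$, and we take $L\ge1$. In this notation, their Theorem 1 bounds the expected regret of LAG by
$$\big(L+2\sqrt{2\ln(2n)}\big)\,T\,n^{-1/(d+2)}.\tag{2}$$

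## 4 Paired advice on grids (PAG)

We first identify the structure that the algorithm exploits, and then describe the algorithm.

### 4.1 Variation of ranking measures

By a *line* we mean a set $\Gamma=[0,1]\times\{(\theta_2,\dots,\theta_d)\}$ in $\Phi$. Define
$$\operatorname{var}(r,\Gamma)=\sup\sum_i\big(r(z_i)-r(z_{i-1})\big)^2,$$
where the supremum is over finite sequences $z_0,z_1,\dots$ in $\Gamma$ with increasing first coordinate.

**Property 2** (Bounded variation) *For every line $\Gamma$, $\ \sum_{t=1}^T\mathrm E[\operatorname{var}(r_t,\Gamma)]\le VT$.*

We allow $V\in[1,\infty]$, and $V=\infty$ imposes no restriction. In ranking combination, Property 2 holds automatically.

**Proposition 1** *Every reward of the form (1) satisfies $\operatorname{var}(r_t,\Gamma)\le2K$ on every line. If $g$ is convex, it also satisfies*
$$\operatorname{var}(r_t,\Gamma)\le4+4Kg(K)^2 .$$

For example, $V=8$ is valid for MRR with any cutoff, and $V=14$ is valid for NDCG@100. Neither value depends on the scores or on the number of items.

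### 4.2 The algorithm

Let $k\ge2$ be a power of two, and let $Q=\mathcal G_{k-1/2}$. This grid has $k^d$ points, lying on $k^{d-1}$ lines. List the points line after line, in increasing order within each line.

Fix an integer depth $h$ with $1\le h\le1+\log_2k$. For $j=0,\dots,h-1$, cut the list into *blocks of level $j$*, each consisting of $2^j$ consecutive points. Each such block lies within one line. The only block of level $h$ is $Q$. Let $B_j(q)$ be the block of level $j$ that contains $q$.

PAG maintains a distribution $p_t$ on $Q$. The advantage of a point over the mean reward is a sum of differences between the means of nested blocks. Each pair of evaluations estimates one such difference. By Property 2, the squares of these differences have a small sum.

The estimates have both signs and can be large at points of small probability. We control them by stratified sampling and by the regularizer
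$$\Psi(p)=\sum_{q\in Q}\psi(p(q)),\qquad\psi(x)=\frac{x\ln x}{\eta}-\gamma\ln x .$$

**Algorithm 1: PAG**

*Input:* $M\ge2$, $k$, $h$, $\eta$. Set $m=\lfloor M/2\rfloor$ and $\gamma=4h^2/m$. For $t=1,\dots,T$:

1. Let $p_t$ maximize $\langle p,\sum_{s<t}\hat r_s\rangle-\Psi(p)$ over the distributions $p$ on $Q$.
2. Divide $[0,1)$ into consecutive segments of lengths $p_t(q)$, in the order of the list.
3. Independently for $i=1,\dots,m$:
   - draw a uniform number from $[(i-1)/m,\,i/m)$, and let $a_i$ be the point whose segment contains it;
   - draw a level $j_i$ uniformly from $\{0,\dots,h-1\}$;
   - draw $b_i$ from $p_t$ conditioned on $B_{j_i+1}(a_i)$.
4. Play one of $a_1,\dots,a_m$, chosen uniformly, and evaluate all $a_i$ and $b_i$.
5. For every $q\in Q$, set
$$\hat r_t(q)=\frac hm\sum_{i=1}^m\frac{\mathbb I\{a_i\in B_{j_i}(q)\}}{p_t(B_{j_i}(q))}\,\big(r_t(a_i)-r_t(b_i)\big).\tag{3}$$

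At most $2m\le M$ vectors are evaluated per round, including the played one.

## 5 Theoretical properties

### 5.1 Upper bounds

We begin with the regret against the best gridpoint. With the convention $0\cdot\infty=0$, put
$$A=1+\frac hm\Big(2(h-1)Vk^{d-1}+2^{1-h}k^d\Big).$$

**Proposition 2** *Under Property 2, PAG with $\eta=\min\{1/(2h^2),\sqrt{\ln|Q|/(TA)}\}$ satisfies*
$$\mathrm E\Big[\max_{q\in Q}R_T(q)-\sum_tr_t(\theta_t)\Big]\le2\sqrt{TA\ln|Q|}+\frac{4h^2k^d\ln T}{m}+2h^2\ln|Q|+1 .$$

At full depth, the square root contains the number of lines, $k^{d-1}$, where the bound of LAG has the number of points, $k^d$. We can therefore afford a finer grid, which gives the main result.

**Theorem 1** *Let $M\ge2$, and suppose that Properties 1 and 2 hold. Put*
$$\varepsilon=\min\bigg\{\Big(\frac{L^{d-1}(L+V)\,\ell^3}{n}\Big)^{\frac1{d+1}},\ \Big(\frac{L^d\,\ell}{n}\Big)^{\frac1{d+2}}\bigg\}.$$
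*With parameters depending only on $T,M,d,L,V$, PAG satisfies*
$$\mathrm E[\mathfrak R_T]\le35\,T\varepsilon+2\sqrt{T\ell}+5\ell^3 .$$
*In particular, for fixed $L$ and $K$, in every ranking environment with Property 1,*
$$\mathrm E[\mathfrak R_T]=\tilde O\bigg(\frac{T^{d/(d+1)}}{M^{1/(d+1)}}+\sqrt T\bigg).$$

For arbitrary rewards ($V=\infty$), the second term of the minimum recovers the rate (2). For ranking measures, the leading term is smaller than (2) by the factor $n^{1/((d+1)(d+2))}$, up to logarithms. This does not contradict Theorem 2 of Frigó and Kocsis (2022), since the variation of their hard instances grows with $n$.

### 5.2 Lower bounds

The new rate cannot be improved for any measure of the form (1).

**Theorem 2** *Fix $g$, $K$ and $M\ge1$. For every algorithm there is a ranking environment with $2dK+1$ items, satisfying Property 1 and Property 2 with $V=2$, in which*
$$\mathrm E[\mathfrak R_T]\ge\frac1{10}\max\Big\{\sqrt T,\ T\min\big\{1,(L^d/n)^{\frac1{d+1}}\big\}\Big\}.$$
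*If $M=1$, there is also such an environment in which*
$$\mathrm E[\mathfrak R_T]\ge\frac T{10}\min\big\{1,(L^d/T)^{\frac1{d+2}}\big\}.$$

Thus the optimal exponent of $T$ in ranking combination is $(d+1)/(d+2)$ with one evaluation, and $d/(d+1)$ with any fixed larger number. The next proposition concerns the dependence on $V$ and on the cutoff.

**Proposition 3** *The following hold for every algorithm and every $M\ge1$.*

*(a) Let $L\le V\le(L^2n)^{1/(d+2)}$ and $\epsilon=(L^{d-1}V/n)^{1/(d+1)}$. If $T\epsilon^2\ge23(2d+\ell)$, then some environment with Properties 1 and 2 has $\mathrm E[\mathfrak R_T]\ge T\epsilon/40$.*

*(b) Let $d=1$, $K\ge5$ and $T\ge K^3$. Then some ranking environment with Property 1 has $\mathrm E[\mathfrak R_T]\ge\frac1{15}g(K)\sqrt{KT/M}$.*

Part (b) shows that, for two base rankers, the term $Kg(K)^2$ of Proposition 1 must appear in the regret.

Part (a) completes the picture for general rewards. For fixed $d$ and all $M\ge2$ and $V\ge2$, the minimax regret under Properties 1 and 2 is, up to powers of $\ell$,
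$$\sqrt T+T\min\bigg\{1,\ \Big(\frac{L^{d-1}(L+V)}{n}\Big)^{\frac1{d+1}},\ \Big(\frac{L^d}{n}\Big)^{\frac1{d+2}}\bigg\}.$$
The upper bound is Theorem 1. Theorem 2 gives the lower bound if $V\le L$ or $n\le L^d$. Otherwise, apply (a) with $\min\{V,(L^2n)^{1/(d+2)}\}$ in place of $V$. If the condition on $T\epsilon^2$ fails, then $T\epsilon=O(\sqrt{T\ell})$, and the lower bound $\sqrt T/10$ suffices.

## 6 Conclusions

We determined the minimax regret of online ranking combination with limited evaluations, up to logarithmic factors. A second evaluation lets the learner cancel the noise shared by nearby weights, which removes one dimension from the rate.

A logarithmic gap remains between the upper and lower bounds. For three or more base rankers, we have not shown that the dependence on a growing cutoff $K$ is optimal. The results concern expected regret in oblivious environments, and PAG has not been tested empirically.

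## A Proof of regret upper bounds

### A.1 Proof of Proposition 1

Fix a round and a line, and identify the points of the line with their first coordinate $z$. The score difference between a competitor and the relevant item is affine in $z$. Hence the indicator that the competitor is ranked higher is monotone in $z$, and
$$\rho(z)=1+u(z)+v(z),$$
where $u$ is non-decreasing, $v$ is non-increasing, and both take non-negative integer values.

For a non-increasing $f:\{1,2,\dots\}\to[0,1]$ and $i\ge0$, let $D_i=\sup_{\rho>i}(f(\rho)-f(\rho+1))$. Take $z<z'$. Changing first $u$ and then $v$, one unit at a time, gives
$$|f(\rho(z'))-f(\rho(z))|\le\sum_{i=u(z)}^{u(z')-1}D_i+\sum_{i=v(z')}^{v(z)-1}D_i .$$
Along an increasing sequence of points, each index $i$ occurs at most once in the sums of each type. Since all increments are at most one in absolute value,
$$\operatorname{var}(f\circ\rho,\Gamma)\le2\sum_{i\ge0}D_i.\tag{4}$$
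If $f$ vanishes beyond $K$, then $D_i\le\mathbb I\{i<K\}$, and (4) is at most $2K$. This proves the first claim.

Now let $g$ be convex. Write
$$g(\rho)\,\mathbb I\{\rho\le K\}=f_1(\rho)+g(K)f_2(\rho),$$
with $f_1=\max\{g-g(K),0\}$ and $f_2(\rho)=\mathbb I\{\rho\le K\}$. The function $f_1$ is convex and non-increasing, so its values $D_i=f_1(i+1)-f_1(i+2)$ sum to at most one. By (4), the variations of $f_1\circ\rho$ and $f_2\circ\rho$ are at most $2$ and $2K$. The inequality $(x+y)^2\le2x^2+2y^2$ gives the second claim. ∎

### A.2 Proof of Proposition 2

We condition on the reward sequence until the last step. Let $\mathrm E_t$ denote expectation given also the rounds before $t$. Because of the barrier term, each $p_t$ is strictly positive. By symmetry, $p_1$ is uniform.

For a block $B$, let $\bar r_t(B)$ be the mean of $r_t$ under $p_t$ conditioned on $B$, and let $\omega_t(B)=\max_Br_t-\min_Br_t$. Let $B^+$ be the block one level above $B$ that contains it.

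*Mean of the estimator.* The stratified draws satisfy
$$\frac1m\sum_{i=1}^m\mathrm P_t(a_i=a)=p_t(a).\tag{5}$$
In particular, $\theta_t$ has law $p_t$. If $a_i\in B_j(q)$, then $B_{j+1}(a_i)=B_{j+1}(q)$. Therefore
$$\mathrm E_t\hat r_t(q)=\sum_{j=0}^{h-1}\big(\bar r_t(B_j(q))-\bar r_t(B_{j+1}(q))\big)=r_t(q)-\langle p_t,r_t\rangle.\tag{6}$$

*Second moment.* The $m$ terms of (3) are conditionally independent. The second moment of their sum is thus at most its squared mean plus the sum of their second moments. By (5) and (6),
$$\mathrm E_t\hat r_t(q)^2\le1+\frac hm\sum_{j=0}^{h-1}\frac{\omega_t(B_{j+1}(q))^2}{p_t(B_j(q))}.$$
Averaging over $q$ cancels the denominators:
$$\mathrm E_t\sum_qp_t(q)\hat r_t(q)^2\le1+\frac hm\,\Omega_t,\qquad\Omega_t=\sum_{j=0}^{h-1}\ \sum_{B\text{ of level }j}\omega_t(B^+)^2.\tag{7}$$

Level $h-1$ has $2^{1-h}k^d$ blocks, each contributing at most one to $\Omega_t$. For $j\le h-2$, each block of level $j+1$ lies in a line and is counted twice. The blocks of level $j+1$ in a line $\Gamma$ occupy disjoint intervals. Listing a minimizer and a maximizer from each, in increasing order, shows that their values $\omega_t^2$ sum to at most $\operatorname{var}(r_t,\Gamma)$. Hence
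$$\Omega_t\le2(h-1)\sum_\Gamma\operatorname{var}(r_t,\Gamma)+2^{1-h}k^d,\tag{8}$$
where $\Gamma$ runs over the $k^{d-1}$ lines of the grid.

*Range.* The segments of a block $B$ form an interval of length $p_t(B)$, which meets at most $mp_t(B)+2$ of the $m$ strata. At most that many $a_i$ lie in $B$, so
$$|\hat r_t(q)|\le\frac hm\sum_{j=0}^{h-1}\Big(m+\frac2{p_t(B_j(q))}\Big)\le h^2+\frac{2h^2}{m\,p_t(q)}\le\frac1{2\eta}+\frac{\gamma}{2p_t(q)}.\tag{9}$$

*One coordinate of the update.* Let $D_\psi(z,x)=\psi(z)-\psi(x)-\psi'(x)(z-x)$. We claim that for $x>0$ and $y\le\frac1{2\eta}+\frac\gamma{2x}$,
$$(z-x)y-D_\psi(z,x)\le\eta xy^2\qquad\text{for all }z>0.\tag{10}$$
The left side is concave in $z$. Its derivative at $z=2x$ is $y-\frac{\ln2}\eta-\frac\gamma{2x}\le0$, so it suffices to consider $z\le2x$. On $(0,2x]$ we have $\psi''\ge1/(2\eta x)$, and thus $D_\psi(z,x)\ge(z-x)^2/(4\eta x)$. Maximizing the resulting quadratic proves (10).

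*Summing over rounds.* Let $F_t(p)=\langle p,\sum_{s<t}\hat r_s\rangle-\Psi(p)$. Since $p_t$ is an interior maximizer of $F_t$ on the simplex,
$$F_t(p)=F_t(p_t)-\sum_qD_\psi(p(q),p_t(q))$$
for every positive distribution $p$. Taking $p=p_{t+1}$ and using (9) and (10), we get
$$F_{t+1}(p_{t+1})-F_t(p_t)\le\langle p_t,\hat r_t\rangle+\eta\sum_qp_t(q)\hat r_t(q)^2 .$$
Sum over $t$ and use $F_{T+1}(p_{T+1})\ge F_{T+1}(p^*)$. For every positive distribution $p^*$, this gives
$$\sum_t\langle p^*-p_t,\hat r_t\rangle\le\Psi(p^*)-\Psi(p_1)+\eta\sum_t\sum_qp_t(q)\hat r_t(q)^2.\tag{11}$$

Let $p^*$ be the mixture of the best gridpoint, with weight $1-1/T$, and $p_1$, with weight $1/T$. Then $\langle p^*,R_T\rangle\ge\max_QR_T-1$, and
$$\Psi(p^*)-\Psi(p_1)\le\frac{\ln|Q|}\eta+\gamma k^d\ln T .$$
Take expectations in (11) using (6) and (7). Then average over the environment using (8) and Property 2. The regret against $Q$ is at most
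$$1+\frac{\ln|Q|}\eta+\gamma k^d\ln T+\eta TA .$$
Substituting $\eta$ and $\gamma$ completes the proof. ∎

### A.3 Proof of Theorem 1

If $\varepsilon>1/2$, the bound exceeds $T$. Otherwise, let $k$ be the largest power of two not exceeding $L/\varepsilon$, so that $k\ge2$. By Property 1, the discretization error is at most
$$\frac{LT}{k-1/2}\le\frac{4LT}{3k}\le\frac83T\varepsilon .$$
Note that $m\ge M/3$ and $\ell\ge\ln4$.

Suppose that the first term attains the minimum defining $\varepsilon$. From $k\le L/\varepsilon$ we obtain
$$k^d\le\varepsilon n/\ell^3,\qquad Vk^{d-1}\le\varepsilon^2n/\ell^3 .$$
Take $h=1+\log_2k$. Since $2k^d\le n$, we have $\ln|Q|\le\ell$ and $h^2\le(\log_2n)^2\le2.1\ell^2$. Since $V\ge1$,
$$A\le1+\frac{2h^2Vk^{d-1}}m\le1+\frac{12.6\,T\varepsilon^2}{\ell}.$$
The bound of Proposition 2 is therefore at most
$$2\sqrt{T\ell}+7.1\,T\varepsilon+25.2\,T\varepsilon+4.2\ell^3+1 .$$
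Adding the discretization error gives the claim.

If the second term attains the minimum, then $k^d\le\varepsilon^2n/\ell$. Take $h=1$, so that $A=1+k^d/m\le1+3T\varepsilon^2/\ell$. Proposition 2 gives at most
$$2\sqrt{T\ell}+2\sqrt3\,T\varepsilon+12T\varepsilon^2+2\ell+1,$$
and the claim follows again.

For ranking environments, Proposition 1 allows $V=2K$. ∎

## B Proof of lower bounds

Partition $\Phi$ into $k^d$ cubes of side $1/k$, where $k$ is now any integer with $k^d\ge4$. The cubes are products of intervals $[a,b)$, except that the last interval in each coordinate is closed.

Fix $c\in[0,1]$, $\mu\ge0$ and $\delta>0$ with $\mu+\delta<1$. We use environments $\mathcal E_C$, one for each cube $C$, with the following form. The rounds are independent, and the rewards are constant on cubes. The first evaluation in a cube during a round returns $c$ times a fresh Bernoulli variable. Its mean is $\mu+\delta$ in $C$ and $\mu$ in the other cubes.

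**Lemma 1** *If*
$$\beta:=\frac{\delta^2}{(\mu+\delta)(1-\mu-\delta)}\le\frac{k^d}{8n},\tag{12}$$
*then every algorithm has expected regret at least $c\delta T/2$ in some $\mathcal E_C$.*

*Proof* Let $P_C$ be the law of the interaction in $\mathcal E_C$, and let $P_0$ be its law when all means are $\mu$. Let $N_C$ count the evaluations in $C$, and let $W_C$ count the plays in $C$.

The relative entropy of Bernoulli$(\mu)$ with respect to Bernoulli$(\mu+\delta)$ is at most their $\chi^2$-divergence, which is $\beta$. Repeated evaluations of a cube within a round add no divergence. The chain rule thus gives $\mathrm{KL}(P_0\|P_C)\le\beta\,\mathrm E_0N_C$, and Pinsker's inequality gives
$$\mathrm E_CW_C\le\mathrm E_0W_C+T\sqrt{\beta\,\mathrm E_0N_C/2}.$$
By Jensen's inequality, the average of the right side over $C$ is at most $T/k^d+T\sqrt{\beta n/(2k^d)}\le T/2$. The regret in $\mathcal E_C$ is at least $c\delta(T-\mathrm E_CW_C)$. ∎

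A grid with $\kappa\ge k$ meets every cube, and every grid contains the origin. Hence Property 1 holds for these environments whenever
$$\mathrm E\big[\sup_\theta R_T(\theta)-R_T(0)\big]\le LT/k.\tag{13}$$
Given $\epsilon\in(0,1]$, we will usually take $k=\lceil4L/\epsilon\rceil$. Then
$$L/k\ge\epsilon/5,\qquad k^d\ge4(L/\epsilon)^d.\tag{14}$$

### B.1 Proof of Theorem 2

*Boxes are ranking rewards.* Give the relevant item the score $0$. For each coordinate $i$, add $K$ items with score $a_i-\theta_i$ that lose ties against it, and $K$ items with score $\theta_i-b_i$ that win ties against it. The relevant item is first if $\theta\in\prod_i[a_i,b_i)$, and otherwise its rank exceeds $K$.

So the indicator of any such box has the form (1), and its variation on a line is at most $2$. The endpoints are arbitrary real numbers, so this includes every cube of the partition, the empty set, and $\Phi$.

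*General $M$.* Let $\epsilon=\min\{1,(L^d/n)^{1/(d+1)}\}$, $k=\lceil4L/\epsilon\rceil$ and $\delta=\epsilon/5$. In $\mathcal E_C$, let $r_t$ be the indicator of $C$ with probability $\delta$, and zero otherwise. Here $c=1$ and $\mu=0$.

The left side of (13) is at most $T\delta$, so (14) gives Property 1. Also, $\beta=\delta/(1-\delta)\le\epsilon/4$ and $k^d\ge4n\epsilon$, so (12) holds. Lemma 1 gives regret at least $T\epsilon/10$.

*One evaluation.* Let $\epsilon=\min\{1,(L^d/T)^{1/(d+2)}\}$, and define $k$ and $\delta$ from $\epsilon$ as before. Let $r_t$ be identically one with probability $1/2$, the indicator of $C$ with probability $\delta$, and zero otherwise. Because $M=1$, the observations have the required form with $c=1$ and $\mu=1/2$.

The left side of (13) is again at most $T\delta$. Now $\beta\le5\delta^2=\epsilon^2/5$ and $k^d\ge4T\epsilon^2$, so (12) holds. The regret is at least $T\epsilon/10$.

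*The term $\sqrt T$.* In each round, let a fair coin choose between the indicators of $\{\theta_1<1/2\}$ and $\{\theta_1\ge1/2\}$. Every grid with $\kappa\ge1$ meets both sets. For $\kappa<1$, Property 1 is trivial because $L\ge1$.

Every algorithm earns $T/2$ in expectation. The regret is therefore $\mathrm E|S|/2$, where $S$ is a sum of $T$ independent fair signs. By Hölder's inequality,
$$\mathrm E|S|\ge\frac{(\mathrm ES^2)^{3/2}}{(\mathrm ES^4)^{1/2}}\ge\sqrt{T/3},$$
so the regret exceeds $\sqrt T/10$. ∎

### B.2 Proof of Proposition 3

In both parts, the Bernoulli variables of different cubes are independent. By the maximal inequality that follows from Hoeffding's lemma, the left side of (13) is at most
$$T\delta+\sqrt{T\ln(k^d)/2}.\tag{15}$$

*(a)* The upper bound on $V$ is equivalent to $V\epsilon\le L$, so $\epsilon\le1$. Take
$$k=\lceil4L/\epsilon\rceil,\qquad c=1,\qquad\mu=\frac V{4k},\qquad\delta=\frac\epsilon{20}.$$
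Then $V\epsilon/(20L)\le\mu\le1/16$.

The variation on a line is at most twice the number of its cubes that pay one. Its expectation is thus at most $2(k\mu+\delta)\le V$, which gives Property 2.

By the definition of $\epsilon$, we have $(L/\epsilon)^d=n\epsilon L/V\le n$. Hence $\ln(k^d)\le d\ln5+\ell\le T\epsilon^2/23$. It follows that (15) is at most $T\epsilon/5$, and (14) gives Property 1.

Finally,
$$n\beta\le\frac{2n\delta^2}\mu\le\frac{n\epsilon L}{10V}=\frac{(L/\epsilon)^d}{10}\le\frac{k^d}8 .$$
Lemma 1 gives regret at least $T\epsilon/40$.

*(b)* Take $k=K-1$. For each interval $[a,b)$ of the partition, with $b>1$ for the last one, add two competitors to a relevant item of score $0$. One has score $\theta-a$ and wins ties. The other has score $b'-\theta$ and loses ties, where $b'\in\{a,b\}$.

Both competitors precede the relevant item if $\theta\in[a,b')$, and otherwise exactly one does. The rank on $[a,b)$ is therefore $K$ if $b'=a$, and $K+1$ if $b'=b$. Consequently, every assignment of the values $0$ and $g(K)$ to the intervals is a ranking reward.

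Take $c=g(K)$, $\mu=1/2$ and $\delta=\sqrt{k/(40n)}\le1/5$. Then $\beta\le5\delta^2=k/(8n)$. Since $T\ge k^3$, expression (15) is at most
$$\frac Tk\Big(\frac1{\sqrt{40}}+\sqrt{\frac{\ln k}{2k}}\Big)\le\frac Tk,$$
so Property 1 holds. Lemma 1 and $k\ge4K/5$ give regret at least $\frac1{15}g(K)\sqrt{KT/M}$. ∎
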